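# Iterated Maximization in a Pari-Mutuel Pool: When the Odds Converge, and to What

Claude

*Autonomous unpublished manuscript*

**Summary:** Thrall's iterated maximization is extended to bettors who disagree and have budgets. Each bettor maximizes his expected profit as if he were the last. The pairs (belief, budget) are independent and identically distributed, and their law is arbitrary except that beliefs are bounded away from zero. A necessary and sufficient condition is found for the odds to converge. When they do, the limit is not random, and it is identified. Thrall's limit and the Eisenberg–Gale consensus are special cases.

## Introduction.

A pari-mutuel pool holds amounts $s=(s_1,\dots,s_n)>0$ on $n\ge2$ horses, and the track pays out a fraction $Q$ of it, $0<Q\le1$. A subscript $0$ on a vector denotes the sum of its components. We call $\pi=s/s_0$ the *odds*; it is a point of the probability simplex $\Delta$. A bettor with probabilities $p$ who stakes $x\ge0$, and is followed by no one, has expected profit

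$$F(x)=Q(s_0+x_0)\sum_j\frac{p_jx_j}{s_j+x_j}-x_0 .\tag{1}$$

Isaacs¹ and Thrall² found the maximizing $x$. Thrall also let a succession of bettors, all with the same $p$ and unlimited funds, maximize in turn, and he computed the limiting pool.

What odds emerge when opinions differ? Eisenberg and Gale³ found a unique equilibrium for bettors who have fixed budgets and take the odds as given. The closest earlier work to ours is that of Brown and Lin,⁴ who proved almost sure convergence to this equilibrium when stakes are prescribed and each bettor picks the best horse at the posted odds. Large bettors have also been studied in a simultaneous game,⁵ and sequential traders against an automated market maker.⁶ Thrall's bettors choose the size of their stakes. A stake may then remain comparable to the whole pool forever, so the steps of the process need not become small.

Our **standing assumptions** are as follows. The $k$-th bettor has a belief $p^k\in\Delta$ and a budget $b_k\in(0,\infty]$. The pairs $(p^k,b_k)$ are independent copies of a pair $(p,b)$, and all $p_j\ge\varepsilon$ for a constant $\varepsilon>0$. The bettor finds the pool $s^{k-1}$, maximizes (1) subject to $x_0\le b_k$, and leaves the pool $s^k$, with total $S_k$ and odds $\pi^k$. If several stakes are optimal, which requires $Q=1$, he takes the smallest. No moment condition is imposed, and $b$ may depend on $p$ in any way.

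Let $\bar p_j$ be the essential supremum of $p_j$. For $w\in\Delta$ and $r>0$ put

$$g(p,w)=\sum_j(Qp_j-w_j)^+,\qquad m(r)=\min_{w\in\Delta}E\min\{b,\;r\,g(p,w)\}.\tag{2}$$

If $Q\bar p_0\le1$, the pool tends almost surely to an explicit finite limit. If $Q\bar p_0>1$, then $m>0$, and we define

$$a_j=\inf\Big\{t\ge0:\ \int_1^\infty\frac{P(b>r,\ p_j>t)}{m(r)}\,dr<\infty\Big\}.\tag{3}$$

Our main result is that, in this second case, **the odds converge almost surely if $Qa_0\le1$, and almost surely fail to converge if $Qa_0>1$.** The limit, when it exists, depends only on $Q$ and the law of $(p,b)$.

Section 1 gives estimates for one bettor. Section 2 treats the bounded pool and the speed of growth. Sections 3 and 4 prove the main result and identify the limit. Section 5 describes what replaces convergence when all budgets are unlimited. Applications and an example occupy sections 6 and 7.

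The test (3) is modelled on Erickson's test for random walks without a mean.⁷ Relative entropy is a familiar tool in market dynamics,⁸ and the use of order-preserving homogeneous maps comes from non-linear Perron–Frobenius theory.⁹

---

¹ Isaacs, R., "Optimal Horse Race Bets," *Amer. Math. Monthly* 60 (1953).

² Thrall, R. M., "Some Results in Non-Linear Programming," RAND RM-909, 1952.

³ Eisenberg, E., and Gale, D., "Consensus of Subjective Probabilities: The Pari-Mutuel Method," *Ann. Math. Statist.* 30 (1959).

⁴ Brown, L. D., and Lin, Y., "Racetrack Betting and Consensus of Subjective Probabilities," *Statist. Probab. Lett.* 62 (2003).

⁵ Bayraktar, E., and Munk, A., "High-Roller Impact: A Large Generalized Game Model of Parimutuel Wagering," arXiv:1605.03653.

⁶ Frongillo, R., Della Penna, N., and Reid, M., "Interpreting Prediction Markets: A Stochastic Approach," NIPS 2012.

⁷ Erickson, K. B., "The Strong Law of Large Numbers When the Mean Is Undefined," *Trans. Amer. Math. Soc.* 185 (1973), which builds on work of Kesten.

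⁸ Birnbaum, B., Devanur, N., and Xiao, L., "Distributed Algorithms via Gradient Descent for Fisher Markets," EC 2011.

⁹ Lemmens, B., and Nussbaum, R., *Nonlinear Perron–Frobenius Theory*, Cambridge, 2012.

---

## §1. The Single Bettor.

We first put the Isaacs–Thrall solution in a convenient form. For $u>0$ let

$$z_j=\max(s_j,up_j),\qquad s_j'=\sqrt{s_jz_j},\qquad x=s'-s.\tag{4}$$

By Thrall's Theorem 1, this $x$ maximizes (1) among vectors with the same total; our $u$ is his $\lambda^2$. Along the curve (4), the derivative of the profit with respect to $x_0$ is

$$Q\sum_j\frac{p_jx_j}{s_j'}+\frac{Qs_0'}{u}-1=\frac{Qz_0}{u}-1,$$

which is non-increasing in $u$. Let $v=v(s)$ be the least $u>0$ with $Qz_0\le u$. The bettor therefore uses (4) with the largest $u\le v$ for which $x_0\le b$. We say that he *backs* horse $j$ if $x_j>0$.

The definition gives $Qs_0\le v\le\max_j s_j/p_j$. In particular, **every bettor leaves some horse unbacked.** Moreover,

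$$z_0\ge u/Q\ \text{ (with equality when $u=v$)},\qquad s_0'\le v/Q\le s_0/(Q\varepsilon).\tag{5}$$

Write $T(s)$ for the pool left when $b=\infty$. Both $v$ and $T$ are order-preserving in $s$ and homogeneous of degree one. For any budget, $s\le s'\le T(s)$ and $x_0=\min\{b,T(s)_0-s_0\}$.

By (4),

$$s_i'/s_j'\le\max\Big\{s_i/s_j,\ \sqrt{s_i/(\varepsilon s_j)}\Big\}.$$

Hence a bound $\max_{i,j}s_i/s_j\le\rho$ is preserved whenever $\rho\ge1/\varepsilon$. We may thus fix $0<\beta\le\min(1/n,Q\varepsilon/2)$, depending on the opening pool, such that every $\pi^k$ lies in

$$\Delta_\beta=\{w\in\Delta:\ w_j\ge\beta\text{ for all }j\}.$$

Now let $w\in\Delta_\beta$ and $g=g(p,w)$; note that $0\le g\le1$. Since $v(w)\ge Q$,

$$T(w)_j-w_j\ge\big(\sqrt{Qp_jw_j}-w_j\big)^+\ge\tfrac\beta2\,(Qp_j-w_j)^+ .$$

Taking $w=\pi$, we obtain a lower bound for the stake:

$$x_0\ge\tfrac\beta2\min\{b,\ s_0\,g(p,\pi)\}.\tag{6}$$

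For a bound in the other direction, consider the function $u-Q\sum_j\max(w_j,up_j)$. It equals $-Qg$ at $u=Q$. Its slope is at least $\varepsilon$ for $u<v(w)$, because some $j$ then has $up_j<w_j$. Hence $v(w)\le Q+g/\varepsilon$, so that $v(w)p_j\le w_j+2g/\varepsilon$, and

$$T(w)_j\le w_j+g/\varepsilon.\tag{7}$$

Put $M(s)=\max_j s_j/w_j$. Then $s_0\le M(s)\le s_0/\beta$, and $s'\le T(s)\le M(s)T(w)$. By (7) and the budget constraint,

$$M(s')-M(s)\le\frac1\beta\min\Big\{b,\ \frac{M(s)\,g(p,w)}{\varepsilon}\Big\}.\tag{8}$$

The vector $w$ in (8) is at our disposal. It need not be near the current odds.

## §2. Iterated Maximization.

Define the *demand* at $w$ to be

$$D(w)=E[\,b;\ g(p,w)>0\,].$$

Here and below $\infty\cdot0=0$. There are three cases:

- **(I)** $D$ vanishes at some point of $\Delta$.
- **(II)** $D$ is positive everywhere and finite somewhere.
- **(III)** $D$ is infinite everywhere.

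Since $D(w)=0$ means $w\ge Q\bar p$, case (I) holds exactly when $Q\bar p_0\le1$.

Consider case (I), with opening pool $s$. Let $V$ be the least $u>0$ such that $Q\sum_j\max(s_j,u\bar p_j)\le u$. It exists, since $u=\max_js_j/\bar p_j$ satisfies the inequality. Put

$$s_j^*=\max(s_j,V\bar p_j).\tag{9}$$

Then $Qs_0^*=V$, so $g(p,s^*/s_0^*)=0$ almost surely, and (7) gives $T(s^*)=s^*$. Since $T$ preserves order, induction gives $s^k\le s^*$. Hence $s^k$ increases to a limit $s^\infty\le s^*$.

Almost surely, for each $j$ and each rational $t<\bar p_j$, infinitely many bettors have $p_j>t$ and budgets above some fixed positive number. If $Qt>s_j^\infty/s_0^\infty$, then by (6) their stakes do not tend to zero, which is impossible. Thus, with $V'=Qs_0^\infty$, we have $s_j^\infty\ge\max(s_j,V'\bar p_j)$ for all $j$. Summing gives $V'\ge V$, and therefore $s^\infty\ge s^*$. We have proved:

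**Theorem 1.** *Under the standing assumptions, if $Q\bar p_0\le1$, then $s^k$ converges almost surely to the vector (9).*

When there is only one belief, (9) is Thrall's formula (47).

We turn to cases (II) and (III). The expectation in (2) is continuous in $w$ and positive, so $m$ is positive and non-decreasing. In case (III), $m(r)\to\infty$. Otherwise, let $w$ be a limit point of the minimizers as $r\to\infty$; Fatou's lemma would give $D(w)<\infty$.

Let $\mathcal F_k$ be generated by the first $k$ bettors, and write $E_k$ for conditional expectation given $\mathcal F_k$. The letters $c,C$ denote positive constants which do not depend on $k$ or on the index $i$ introduced below. We use three standard facts.

- **(A)** A non-negative supermartingale starting at $1$ ever exceeds $e^y$ with probability at most $e^{-y}$ (Ville).
- **(B)** A martingale with square-integrable increments converges almost surely on the event that the sum of its conditional variances is finite.
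- **(C)** A series of adapted terms in $[0,1]$ and the series of their conditional means almost surely converge or diverge together (Lévy).

Put

$$A=\frac{2}{Q\varepsilon\beta},\qquad r_i=A^iS_0,\qquad t_i=\frac{r_i}{m(r_i)},$$

and let $\tau_i$ be the first $k$ with $S_k\ge r_i$. Thus $\tau_0=0$. For $k>\tau_i$, inequality (6) and the bound $e^{-y}\le1-y/2$ on $[0,1]$ give

$$E_{k-1}\,e^{-(S_k-S_{k-1})/r_i}\le e^{-\beta m(r_i)/(4r_i)}.$$

Apply (A) to the exponential of $\big[\tfrac\beta4m(r_i)(k-\tau_i)-(S_k-S_{\tau_i})\big]/r_i$. We obtain random variables $W_i\ge0$, with $EW_i\le1$, such that

$$\tfrac\beta4\,m(r_i)\,(k-\tau_i)\le S_k+r_iW_i\qquad\text{for all }k\ge\tau_i.\tag{10}$$

The case $i=0$ shows that $\liminf S_k/k>0$, so every $\tau_i$ is finite. In case (III), letting $i$ increase shows that $S_k/k\to\infty$.

Let $N_i=\tau_{i+1}-\tau_i$. By (5), $S_{\tau_i}\le r_i/(Q\varepsilon)$. Taking $k=\tau_{i+1}$ in (10), we get

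$$EN_i\le Ct_i.\tag{11}$$

We also need a lower bound for $N_i$. There is a $w\in\Delta_\beta$ with

$$E\min\{b,r_ig(p,w)\}\le Cm(r_i).$$

Indeed, a minimizer outside $\Delta_\beta$ has $g\ge Q\varepsilon/2$ for every belief, and it may be replaced by the uniform vector at the cost of a factor $2/(Q\varepsilon)$.

Form $M$ with this $w$. It is at most $r_{i+1}/2$ at time $\tau_i$, and at least $r_{i+1}$ at time $\tau_{i+1}$. By (8), its increments in between are at most $C\min\{b_k,r_ig(p^k,w)\}$. Markov's inequality gives $P(N_i\le\ell\mid\mathcal F_{\tau_i})\le C\ell/t_i$ for every $\ell>0$. Hence

$$P(N_i\ge ct_i\mid\mathcal F_{\tau_i})\ge\tfrac12.\tag{12}$$

Finally, let $h$ be non-increasing with values in $[0,1]$. The integral of $h/m$ over $[r_i,r_{i+1}]$ lies between $(1-1/A)t_{i+1}h(r_{i+1})$ and $At_ih(r_i)$. Therefore

$$\int_1^\infty\frac{h(r)}{m(r)}\,dr<\infty\iff\sum_it_ih(r_i)<\infty.\tag{13}$$

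## §3. The Case of Finite Demand.

Assume (II), and choose $w$ with $D(w)<\infty$. We may take $w\in\Delta_\beta$: outside $\Delta_\beta$ we have $D=Eb$, and if $Eb<\infty$ any $w$ will do. By (8), the increments of $M$ are at most $\beta^{-1}b_k\mathbf 1\{g(p^k,w)>0\}$. The strong law and (10) give

$$0<\liminf S_k/k\le\limsup S_k/k<\infty.\tag{14}$$

For any vector $w\ge0$ define

$$R(p,w)=\max\Big\{1,\ \max_j\frac{Qp_j}{w_j}\Big\},\qquad\Phi(w)=E[\,b\log R(p,w)\,].\tag{15}$$

On $\Delta$, the function $\Phi$ is positive and lower semicontinuous, and it is infinite on the boundary. It is finite somewhere, because $\Phi\le D\log(1/\beta)$ on $\Delta_\beta$. Hence it has an interior minimizer $\pi^*$.

The minimizer is unique. Suppose $w\ne w'$ were two minimizers, and put $w_j''=\sqrt{w_jw_j'}/\sigma$, where $\sigma=\sum_j\sqrt{w_jw_j'}<1$. Then

$$\log R(p,w'')\le\big(\tfrac12\log R(p,w)+\tfrac12\log R(p,w')+\log\sigma\big)^+ .$$

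The right side is at most the average of the two logarithms, and is strictly smaller whenever that average is positive. So $\Phi(w'')<\Phi(w)$, a contradiction.

We measure the distance from $\pi^*$ by

$$K(\pi)=\sum_j\pi_j^*\log(\pi_j^*/\pi_j).$$

Consider one bettor, with maximal profit $F\ge0$. Put $R^*=R(p,\pi^*)$ and $\xi=b(1-1/R^*)$. Then $0\le E\xi\le\Phi(\pi^*)<\infty$. Using first $\log y\le y-1$ and then $\pi_j^*\ge Qp_j/R^*$, we find

$$s_0\,[K(\pi')-K(\pi)]\le x_0-s_0'\sum_j\frac{\pi_j^*x_j}{s_j'}\le x_0-\frac{x_0+F}{R^*}\le\xi-\frac F{R^*}.\tag{16}$$

There is no error term in (16), however large the stake.

The bettor could have put any finite amount $t\le b$ on a single horse, or abstained. Hence

$$F\ge t\,\big[R(p,\ \pi+t/s_0)-1\big],\tag{17}$$

where a scalar is added to a vector componentwise. For $w\in\Delta_\beta$ and an integer $\ell\ge1$, let

$$\zeta_{w,\ell}=\xi-\min(b,\ell)\,\frac{R(p,\ w+2/\ell)-1}{R^*}.$$

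By (16) and (17),

$$s_0\,[K(\pi')-K(\pi)]\le\zeta_{w,\ell}\qquad\text{if }\ \|\pi-w\|_\infty<1/\ell\ \text{ and }\ s_0\ge\ell^2.\tag{18}$$

As $\ell\to\infty$, monotone convergence gives

$$E\zeta_{w,\ell}\ \downarrow\ E\Big[b\Big(1-\frac{R(p,w)}{R^*}\Big)\Big]\le\Phi(\pi^*)-\Phi(w).$$

For $w\ne\pi^*$ the right side is negative, possibly $-\infty$.

Fix $\eta>0$. The compact set $\{w\in\Delta_\beta:K(w)\ge\eta\}$ can therefore be covered by finitely many of the cubes in (18), each with $E\zeta_{w,\ell}\le-\gamma$ for a common $\gamma>0$.

Call $k$ *high* if $K(\pi^{k-1})\ge\eta$. For high $k$, take the first cube containing $\pi^{k-1}$ and put $\zeta_k=\min\{k,\zeta_{w,\ell}(p^k,b_k)\}$. Then $E_{k-1}\zeta_k\le-\gamma$. For other $k$ put $\zeta_k=0$.

We have $|\zeta_k|\le C+\min(\xi_k,k)$. Also $\sum_k k^{-2}E[\min(\xi,k)^2]<\infty$, because $E\xi<\infty$. By (14) and (B), the series

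$$\sum_k\frac{\zeta_k-E_{k-1}\zeta_k}{S_{k-1}}$$

converges almost surely. Since also $\xi_k/k\to0$, the following hold from some time on:

- the partial sums of this series vary by at most $\eta$;
- $\xi_k\le\min(k,\eta S_{k-1})$;
- $S_{k-1}$ exceeds each of the finitely many numbers $\ell^2$.

After that time, by (18), the change in $K$ over any run of consecutive high indices is at most $\eta-\gamma\sum1/S_{k-1}$, the sum being taken over the run. Now $K\ge0$, and $\sum_k1/S_k=\infty$ by (14). So every run ends.

A late index which is not high has $K(\pi^k)\le2\eta$, by (16). The high indices following it therefore have $K(\pi^k)\le3\eta$. Since $\eta$ is arbitrary, $K(\pi^k)\to0$. This establishes:

**Theorem 2.** *Under the standing assumptions, in case (II), the pool grows linearly in the sense of (14), and the odds converge almost surely to the unique minimizer of $\Phi$ on $\Delta$.*

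## §4. The Case of Infinite Demand.

Assume (III). Let $\mu(r)=E\min(b,r)=\int_0^rP(b>y)\,dy$. Then $m\le\mu$ and $\mu(r)\to\infty$, so

$$\int_1^\infty\frac{P(b>r)}{m(r)}\,dr\ge\int_1^\infty\frac{\mu'(r)}{\mu(r)}\,dr=\infty.\tag{19}$$

In particular $a_j\ge\varepsilon$ for every $j$.

**Divergence.** Suppose $Qa_0>1$. Choose $0<c_j<a_j$ with $Q\sum_jc_j>1$. Fix $j$, and let $h(r)=P(b>r,\ p_j>c_j)$. By (3), (13), and $t_{i+1}\le At_i$, we have $\sum_it_ih(r_{i+1})=\infty$.

Apply (C) to the terms $\min\{1,N_ih(r_{i+1})\}$, using (12). We find that, almost surely,

$$\sum_kh(S_{k-1})\ge\sum_iN_ih(r_{i+1})=\infty.$$

A second application of (C) shows that infinitely many bettors have $b_k>S_{k-1}$ and $p_j^k>c_j$. Almost surely this holds for all $j$ at once.

If $\pi^k$ had a limit $w$, some $j$ would satisfy $Qc_j-w_j=2\delta>0$. By (6), infinitely many bettors would stake at least $\beta\delta S_{k-1}/2$. Each of them leaves some horse unbacked. The share of that horse is at least $\beta$ before the bet, and is divided by at least $1+\beta\delta/2$. This contradicts convergence.

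**Convergence.** Suppose $Qa_0\le1$, and choose any $w\in\Delta$ with $w\ge Qa$. Then $w\in\Delta_\beta$. We shall prove that $\pi^k\to w$.

Fix $0<\delta<\beta$. Call a bettor *ordinary* if $Qp\le(1+\delta)w$, and *exceptional* otherwise. Let $h(r)$ now be the probability that a bettor is exceptional and has $b>r$. An exceptional bettor has $p_j>(1+\delta)a_j$ for some $j$. By (3) and (13),

$$\sum_it_ih(r_i)<\infty.\tag{20}$$

We first show that exceptional bettors supply a vanishing fraction of the pool. Define $i(k)$ by $r_{i(k)}\le S_{k-1}<r_{i(k)+1}$. Let $X_k=\min(b_k,r_{i(k)})$ if the $k$-th bettor is exceptional, and $X_k=0$ otherwise. By (5), an exceptional bettor stakes at most $CX_k$. Integrating the tail of $X_k$ gives

$$E_{k-1}X_k^{\,q}\le r_0^{\,q}+A^q\sum_{l<i(k)}r_l^{\,q}\,h(r_l)\qquad(q=1,2).\tag{21}$$

By (11), (20), and (21),

$$E\sum_k\frac{E_{k-1}X_k^2}{r_{i(k)}^2}\le C\sum_i\frac{1}{r_im(r_i)}\Big(r_0^2+\sum_{l<i}r_l^2h(r_l)\Big)\le C+C\sum_lt_lh(r_l)<\infty.$$

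Fact (B) and Kronecker's lemma now give $\sum_{k\le N}(X_k-E_{k-1}X_k)=o(S_N)$.

For the conditional means, note that $l<i(k)$ implies $k>\tau_l$. So (21) gives

$$\frac1{S_N}\sum_{k\le N}E_{k-1}X_k\le\frac{r_0N}{S_N}+A\sum_lr_lh(r_l)\frac{(N-\tau_l)^+}{S_N}.$$

Every term tends to zero, since $N/S_N\to0$. By (10), the $l$-th term of the series is at most $Ct_lh(r_l)(1+W_l)$ for all $N$. These bounds are almost surely summable, by (20) and $EW_l\le1$. Dominated convergence yields

$$\sum_{k\le N}X_k=o(S_N)\quad\text{almost surely.}\tag{22}$$

Next we control the ordinary bettors, whose budgets may be infinite. Put

$$M=\max_j\frac{s_j}{w_j},\qquad L=\min_j\frac{s_j}{w_j},\qquad\Lambda=\frac{M^2}L,$$

and use primes for the values after a bet. We have $L\le s_0\le M$ and $M/L\le\beta^{-2}$. Since $L'\ge L$, every bet satisfies

$$\Lambda'-\Lambda\le\frac{M'^2-M^2}{L'}\le2\beta^{-3}x_0.\tag{23}$$

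Put $\omega=1-\delta/\beta$. We claim that an ordinary bettor satisfies

$$\Lambda'\le\max\{\Lambda,\ \omega^{-3}s_0'\}.\tag{24}$$

This is clear if $M'=M$, so suppose $M'>M$. With $u$ and $z$ as in (4), put $U=(1+\delta)u/Q$. Then $up\le Uw$. The maximum defining $M'$ is attained at a backed horse, so

$$M'^2\le UM,\qquad\text{and hence}\qquad M<U.$$

Thus $z\le Uw$. On the other hand, (5) gives $z_0\ge U/(1+\delta)\ge(1-\delta)U$. The total shortfall of $z$ from $Uw$ is therefore at most $\delta U$, and

$$z_j\ge U(w_j-\delta)\ge\omega Uw_j\qquad\text{for every }j.$$

By (4), it follows that $L'^2\ge\omega UL$. At an unbacked horse $z_j=s_j$, so also $M\ge\omega U$. Consequently

$$\frac{M'}{L'}\le\sqrt{\frac M{\omega L}},\qquad M'\le\frac M{\sqrt\omega}.$$

If $M/L\ge\omega^{-2}$, multiplying these inequalities gives $\Lambda'\le\Lambda$. If $M/L<\omega^{-2}$, the first gives $\Lambda'=L'(M'/L')^2\le\omega^{-3}s_0'$. This proves (24).

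From (23) and (24), induction gives

$$\Lambda(s^N)\le\max\{\Lambda(s^0),\ \omega^{-3}S_N\}+C\sum_{k\le N}X_k.$$

Since $M/L\le\Lambda/s_0$, equation (22) shows that $\limsup M(s^N)/L(s^N)\le\omega^{-3}$. Letting $\delta\to0$ along a sequence, we conclude that $\pi^N\to w$ almost surely.

The vector $w\ge Qa$ was arbitrary, and a sequence has only one limit. So in fact $Qa_0=1$ and $w=Qa$.

It remains to place case (II) under the same test. If $D(w)<\infty$, then $E[b;\ p_j>w_j/Q]<\infty$. Since $m(r)\ge m(1)>0$ for $r\ge1$, this gives $Qa\le w$, and hence $Qa_0\le1$. Combining the present section with Theorem 2, we reach the main result.

**Theorem 3.** *Under the standing assumptions, let $Q\bar p_0>1$, and define $a$ by (3). Then $S_k\to\infty$ almost surely, and for every opening pool:*

1. *If $Qa_0\le1$, the odds converge almost surely. If $D$ is finite somewhere, the limit is the minimizer of $\Phi$. If $D$ is infinite everywhere, then $Qa_0=1$ and the limit is $Qa$.*
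2. *If $Qa_0>1$, then with probability one the odds do not converge.*

## §5. The Special Case $b=\infty$.

When all budgets are unlimited, the opening pool is forgotten as the total grows, even if the odds never settle. This requires no randomness. Fix any sequence of beliefs with components at least $\varepsilon$, and apply it to two opening pools $s$ and $\tilde s$. We compare the results by Hilbert's projective distance

$$d(s,\tilde s)=\max_{i,j}\log\frac{\tilde s_is_j}{s_i\tilde s_j}.$$

Join the opening pools by $s_j(\theta)=s_j^{1-\theta}\tilde s_j^{\,\theta}$, $0\le\theta\le1$, and run the process from each $s(\theta)$. One value of $\beta$ serves for all $\theta$. Since $v$ and $T$ are order-preserving and homogeneous, the logarithms of all later pools and multipliers are Lipschitz in $\theta$. Almost every $\theta$ is a point at which they are all differentiable. Fix such a $\theta$.

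Consider one step. Let $e_j$, $e_j'$, and $\nu$ be the derivatives of $\log s_j$, $\log s_j'$, and $\log v$, and let $J$ be the non-empty set of unbacked horses. For $j\in J$, the non-negative function $\log(s_j'/s_j)$ vanishes at $\theta$, so its derivative does too. Hence

$$e_j'=e_j\quad(j\in J),\qquad e_j'=\tfrac12(e_j+\nu)\quad(j\notin J).$$

Differentiating the identity $v=Q\sum_js_j'^2/s_j$ gives

$$\nu=\sum_{j\in J}s_je_j\Big/\sum_{j\in J}s_j.$$

This is an average whose weights are at least $\beta$. In particular, the interval spanned by the $e_j$ never expands.

Take a stretch of steps in which every horse is backed at least once. If the interval at its beginning is not a point, normalize it to $[0,1]$. There are three possibilities.

- At some step $\nu>1-\beta/2$. Then $e_j>1/2$ on $J$, so all $e_j'\ge1/4$.
- At some step $\nu<\beta/2$. Then, in the same way, all $e_j'\le3/4$.
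- Every $\nu$ lies in $[\beta/2,1-\beta/2]$. Then each $e_j$ enters $[\beta/4,1-\beta/4]$ when its horse is backed, and stays there.

Since $\beta\le1/2$, in each case the length of the interval is multiplied by at most $1-\beta/2$.

Every horse must be backed while the total grows by a factor exceeding $1/\beta$. By (5), there are therefore at least $\log_A(S_k(\theta)/S_0(\theta))-1$ disjoint stretches of this kind by time $k$. Order preservation and homogeneity give $S_k(\theta)\ge cS_k$. Integration over $\theta$ now yields:

**Theorem 4.** *Let all budgets be unlimited. Given two positive opening pools, there are $C,\alpha>0$ such that, for every sequence of beliefs with components at least $\varepsilon$ and every $k$,*

$$d(s^k,\tilde s^k)\le C\,S_k^{-\alpha}.$$

**Theorem 5.** *Under the standing assumptions, let $b=\infty$ almost surely and $Q\bar p_0>1$. Then $k^{-1}\log S_k$ converges almost surely to a positive constant, and $\pi^k$ converges in distribution to a law which is not a point mass. Neither limit depends on the opening pool.*

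*Proof:* Start from $(1,\dots,1)$. By order preservation and homogeneity, $\log\max_js_j^k$ is a subadditive process. Kingman's theorem gives a constant growth rate, almost surely and in mean. Any other opening pool changes $\log S_k$ by a bounded amount. By (6), the rate is at least $\beta m(1)/4>0$.

The odds form a Markov chain driven by continuous maps, which preserve the compact set $\{\pi\in\Delta:\ \varepsilon\pi_i\le\pi_j\text{ for all }i,j\}$. The chain therefore has a stationary law on that set. Run a stationary copy with the same bettors. Theorem 4 shows that the two sequences of odds approach each other, which gives convergence in distribution.

The stationary law is not a point mass. At any odds, a bettor has positive probability of staking a positive amount, and this changes the odds because some horse is left unbacked. ∎

## §6. Applications.

Throughout this section the standing assumptions hold and $Q\bar p_0>1$.

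**Budgets independent of beliefs.** Here the odds converge if and only if $Eb<\infty$. Sufficiency is Theorem 2. If $Eb=\infty$, we are in case (III), and (19) with independence gives $a=\bar p$, so Theorem 3 gives divergence.

**The Eisenberg–Gale consensus.** For $Q=1$ and $Eb<\infty$, we have $\Phi(w)=E[b\log\max_jp_j/w_j]$, the dual objective of the Eisenberg–Gale program. Thrall's procedure therefore converges to their consensus. Formula (15) shows how a track take alters it.

**A few unlimited bettors.** Suppose $P(b=\infty)>0$ and $E[b;\ b<\infty]<\infty$. Let $\hat p_j$ be the essential supremum of $p_j$ among the unlimited bettors. Then the odds converge if and only if $Q\hat p_0\le1$, however rare these bettors are.

Indeed, if $Q\hat p_0\le1$, demand is finite at every $w\ge Q\hat p$, and the limit minimizes $E[b\log R(p,w);\ b<\infty]$ subject to that constraint. If $Q\hat p_0>1$, the bound $m(r)\le r$ gives $a\ge\hat p$, and the odds diverge.

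**What is maximized collectively.** Thrall observed that individual maximization need not maximize total profit. When $Eb<\infty$, it does asymptotically maximize the logarithmic objective of Eisenberg and Gale, whatever the take. Close the window after $N$ bettors, and put

$$f_k=b_k-x_0^k+\sum_j\frac{Qp_j^kx_j^k}{\pi_j^N},\qquad\Psi_N=\sum_{k\le N}b_k\log\frac{f_k}{b_k}.$$

Thus $f_k$ is the fortune which the $k$-th bettor expects at the final odds. Write $R_k^*=R(p^k,\pi^*)$. For *any* stakes within the budgets,

$$\sum_{k\le N}\frac{f_k}{R_k^*}\le\sum_{k\le N}\Big(b_k-x_0^k+\sum_j\frac{\pi_j^*x_j^k}{\pi_j^N}\Big)\le\sum_{k\le N}b_k+S_0 .$$

By $\log y\le y-1$, it follows that $\Psi_N\le S_0+\sum_{k\le N}b_k\log R_k^*$.

For the stakes of the iteration, $b_k/S_{k-1}\to0$ and $\pi^k\to\pi^*$. Taking $t=b_k$ in (17) gives $f_k/b_k\ge R_k^*-o(1)$, uniformly in $N\ge k$. Also $f_k/b_k\ge Q\varepsilon$ for every $k$. Hence, almost surely, the iteration comes within $o(N)$ of the largest possible value of $\Psi_N$, and $\Psi_N/N\to\Phi(\pi^*)$.

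## §7. An Example.

Take two horses and $Q=4/5$. Each bettor's favorite is chosen by a fair coin. Independently of this choice, he is equally likely to be of either of two kinds.

- A bettor of the first kind gives his favorite probability $3/4$, and has $P(b>r)=r^{-1/2}$ for $r\ge1$.
- A bettor of the second kind gives his favorite probability $5/8+y$, with $y$ uniform on $(0,1/8)$, and has budget $y^{-\kappa}$. Here $\kappa>1$ is a parameter.

At $w=(\frac12,\frac12)$, the value of $g$ is $1/10$ for the first kind and $4y/5$ for the second. At any $w$, some horse has $w_j\le\frac12$, and those who favor it have at least these values of $g$. Hence we are in case (III). Splitting the expectation at $y=r^{-1/(\kappa+1)}$ shows that, for large $r$, $m(r)$ lies between constant multiples of

$$r^{1/2}+r^{(\kappa-1)/(\kappa+1)}.$$

For $5/8<t<3/4$ and large $r$, we have $P(b>r,\ p_j>t)=\frac14r^{-1/2}$. For such $t$, the integral in (3) is finite exactly when $\kappa>3$.

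If $\kappa\le3$, then $a=(\frac34,\frac34)$ and $Qa_0=6/5$, so the odds almost surely diverge. If $\kappa>3$, then $a_j\le5/8$, and the odds converge almost surely to $(\frac12,\frac12)$.

Increasing $\kappa$ changes no belief and lowers no budget. On the other hand, a fixed cap on all budgets also produces convergence, by Theorem 2. The market with $\kappa=3$ can therefore be stabilized either by making its bettors poorer or by making them richer.
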